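# Monotone Bregman distances with generically smooth kernels and a characterization of symmetric cones of rank at least three

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which cones carry a distance that behaves like the entropy-like distance of symmetric cone programming. Consider a compact base of a finite-dimensional proper cone that contains three perfectly distinguishable points, and a nonzero Bregman distance on it that no affine self-map increases. Suppose that the kernel is $C^\infty$ on a dense open set, or that the cone is semialgebraic. We prove that the cone is then symmetric and that the distance is a multiple of the entropy-like distance. No symmetry, spectral decomposition or boundary condition on the kernel is assumed. Under these hypotheses, this answers a question of Harremoës. Bodies of constant width show that the three points cannot be omitted. We also show that, on a three-point base of a non-symmetric semialgebraic cone, every Bregman distance is expanded by some affine self-map, by a factor bounded away from one independently of the kernel.

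**Key words.** Symmetric cone, Euclidean Jordan algebra, entropy-like distance, Bregman distance, data processing inequality.

## 1 Introduction

Interior proximal methods minimize a convex function $f$ over a cone $\mathcal K$ by the iteration

$$x^k=\operatorname*{argmin}_{x\in\mathcal K}\big\{f(x)+\mu_k^{-1}D(x,x^{k-1})\big\},$$

where $D$ is a distance adapted to the cone. On the nonnegative orthant, the standard choice is the Kullback–Leibler distance. Doljansky and Teboulle [6] carried this choice to the semidefinite cone. Chen and Pan [5] carried it to every symmetric cone, using

$$H(x,y)=\operatorname{tr}(x\circ\ln x-x\circ\ln y+y-x),\tag{1}$$

and proposed the study of wider classes of distances. It is natural to ask how far the construction can go, both in the choice of distance and in the choice of cone. For interior point methods the analogous question is settled: self-scaled barriers exist exactly on symmetric cones [9, 16].

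Let $\mathbb V$ be a real vector space of dimension $n\ge2$. Let $\mathcal K\subset\mathbb V$ be a proper cone, that is, a closed convex pointed cone with nonempty interior. Fix a linear functional $u$ that is positive on $\mathcal K\setminus\{0\}$, and put $\Omega=\{x\in\mathcal K:u(x)=1\}$. Every convex body arises in this way. A differentiable convex *kernel* $F$ on the relative interior $\operatorname{ri}\Omega$ defines the Bregman distance

$$D_F(x,y)=F(x)-F(y)-\langle\nabla F(y),x-y\rangle .$$

Let $\mathcal T$ be the set of affine maps of $\operatorname{ri}\Omega$ into itself. The distance is *monotone* if

$$D_F(Tx,Ty)\le D_F(x,y)\qquad\forall\,T\in\mathcal T,\ x,y\in\operatorname{ri}\Omega.\tag{2}$$

Equivalently, $F-F\circ T$ is convex for every $T\in\mathcal T$. In information theory, (2) is the data processing inequality. In optimization, it says that every fitting objective $x\mapsto D_F(Tx,z)$ is $1$-smooth relative to $F$ in the sense of [3]. The explicit version of the proximal iteration can then use a step size that does not depend on the data.

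On a simplex with at least three vertices, the only monotone Bregman distances are multiples of the Kullback–Leibler distance [13]. Harremoës [12] gave the corresponding uniqueness result for Jordan algebras of rank at least three. He conjectured in [10] that conditions of this kind, together with some regularity, force a Jordan algebra. In [12] he asked whether a monotone Bregman distance can exist on any other convex body, and noted that no representation theorem was available above rank two. Other routes to Jordan algebras assume homogeneity and self-duality [7], or spectrality and strong symmetry [2]. The recent preprint [19] reconstructs a Jordan product from a different set of entropic hypotheses.

The purpose of this paper is to answer this question under the following assumptions.

**(A1)** $F:\operatorname{ri}\Omega\to\mathbb R$ is convex and not affine, and $F-F\circ T$ is convex for every $T\in\mathcal T$.

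**(A2)** $\Omega$ has three perfectly distinguishable points. That is, there are $z_1,z_2,z_3\in\Omega$ and linear functionals $q_1,q_2,q_3$, nonnegative on $\mathcal K$, with $q_1+q_2+q_3=u$ and $q_i(z_j)=\delta_{ij}$.

**(A3)** Either (i) the kernel is $C^\infty$ on a dense open subset of its domain, or (ii) $\mathcal K$ is semialgebraic.

We prove in Theorem 5.2 that $\mathcal K$ is then the cone of squares of a Euclidean Jordan algebra, $u$ is its trace, and $D_F$ is a positive multiple of $H$. In case (i) no regularity is required of the cone, and in case (ii) none is required of the kernel.

The main difficulty is to find the unit element. Monotonicity determines the distance on every chord whose ends lie on two parallel supporting hyperplanes, but gives no evident reason for such chords to be organized around a common centre. Without (A2) they need not be, as Example 5.1 shows. We obtain the centre from the transcendence of the logarithm. Along a suitable chord, all derivatives of the kernel are rational functions of the parameter and of its logarithm. We may therefore differentiate with respect to the logarithm as if it were an independent variable, an idea borrowed from differential algebra (compare [1]). Combined with convexity, this forces chords that cross to be compatible.

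The paper is organized as follows. Section 2 collects the tools. Section 3 reduces monotonicity to two scalar inequalities. Section 4 contains the transcendence argument. Section 5 constructs the Jordan algebra and gives the application, and Section 6 records what remains open.

## 2 Preliminaries

We write $b(x)$ or $\langle b,x\rangle$ for the value of $b\in\mathbb V^*$ at $x\in\mathbb V$. Gradients belong to $\mathbb V^*$, and Hessians are symmetric maps from $\mathbb V$ to $\mathbb V^*$. We put $\eta(t)=t\ln t$, with $\eta(0)=0$.

A *Euclidean Jordan algebra* is a finite-dimensional commutative real algebra with unit $e$ and an inner product, in which every multiplication operator $\mathcal L(x)$ is symmetric and commutes with $\mathcal L(x^2)$. Its squares form a symmetric cone. We refer to [7] for Jordan frames, eigenvalues, the trace, the determinant and the quadratic representation $\mathcal Q$. We use the identity $\det(\mathcal Q(z)x)=(\det z)^2\det x$.

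For a general pair $(\mathcal K,u)$, a *test* is a functional $b\in\mathbb V^*$ with $0\le b\le1$ on $\Omega$. Tests are ordered pointwise on $\mathcal K$. Let $\mathcal B$ be the compact set of tests whose maximum on $\Omega$ equals $1$, and define

$$m(y)=\min_{b\in\mathcal B}b(y).\tag{3}$$

The function $m$ is concave and positively homogeneous, and each minimizer in (3) is a supergradient of $m$ at $y$. Since $\mathcal B$ generates the dual cone, we have $\mathcal K=\{m\ge0\}$ and $\operatorname{int}\mathcal K=\{m>0\}$. In a Jordan algebra with $u=\operatorname{tr}$, the function $m$ is the smallest eigenvalue.

**Definition 2.1.** A *splitting* of $y\in\operatorname{int}\mathcal K$ is a pair $(v,p)$, where $v\in\mathcal K\setminus\{0\}$ and $p$ is a test, such that

$$y-v\in\mathcal K,\qquad p(v)=u(v),\qquad p(y-v)=0.$$

For example, $(y,u)$ is a splitting of $y$. Part (b) of the next lemma is essentially [11, Theorem 1].

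**Lemma 2.1.** *Let $y\in\operatorname{int}\mathcal K$, and let $b$ be a minimizer in (3).*

**(a)** *We have $0<m(y)<u(y)$, and $y-m(y)z\in\mathcal K$ for all $z\in\Omega$.*

**(b)** *If $\omega\in\Omega$ and $b(\omega)=1$, then $(m(y)\omega,b)$ is a splitting of $y$. We call it a minimal splitting.*

**(c)** *The test $b$ is a minimal element of $\mathcal B$.*

**Proof.** A test in $\mathcal B$ other than $u$ is smaller than $u$ at $y$. Also, $b'(y-m(y)z)\ge0$ for every $b'\in\mathcal B$. This gives (a), and (b) follows. If $b'\in\mathcal B$ and $b'\le b$, then $b-b'$ is nonnegative on $\mathcal K$ and vanishes at the interior point $y$. Hence $b'=b$. $\Box$

We use Alexandrov's theorem in the following form [18, Chapter 13]. At almost every point $y$ of an open convex set, a finite convex function $\varphi$ has a second-order Taylor expansion with a symmetric Hessian $G$, and all its subgradients at $y+h$ equal $\nabla\varphi(y)+Gh+o(\|h\|)$. We call such a point an *Alexandrov point*.

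We also use four standard facts from semialgebraic geometry [4].

- First-order formulas in semialgebraic data define semialgebraic sets.
- A semialgebraic family of nonempty sets has a semialgebraic selection.
- A semialgebraic map on an open set is $C^\infty$ on a dense open subset.
- A semialgebraic set with empty interior lies in the zero set of a nonzero polynomial.

**Lemma 2.2.** **(a)** *A semialgebraic subset of $\mathbb R^2$ with empty interior contains $(\sigma,\ln\sigma)$ for at most countably many $\sigma>0$.*

**(b)** *Let $J\subset(0,\infty)$ be an interval. Let $E(\sigma,\ell,\xi)$ be a map from $J\times\mathbb R\times\mathbb R^N$ to $\mathbb R^M$ that is polynomial in $(\ell,\xi)$, with coefficients rational in $\sigma$. Then the following holds for all but countably many $\sigma\in J$: whenever $E(\sigma,\ln\sigma,\xi)=0$, there is $\dot\xi\in\mathbb R^N$ with*

$$\partial_\ell E(\sigma,\ln\sigma,\xi)+\partial_\xi E(\sigma,\ln\sigma,\xi)\,\dot\xi=0 .$$

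**Proof.** (a) The functions $\sigma^i(\ln\sigma)^j$ have distinct orders of growth. So, for a nonzero polynomial $P$, the analytic function $P(\sigma,\ln\sigma)$ is not identically zero, and its zeros are isolated.

(b) Let $S$ be the set of $(\sigma,\ell)$ for which some $\xi$ satisfies $E=0$ and $\partial_\ell E\notin\operatorname{range}\partial_\xi E$. This set is semialgebraic. Suppose that it has an interior point. Fix $\sigma$ there, and select such a $\xi=\xi(\ell)$ semialgebraically on an interval. At a point where the selection is differentiable, the identity $E(\sigma,\ell,\xi(\ell))=0$ gives $\partial_\ell E\in\operatorname{range}\partial_\xi E$, a contradiction. Now apply (a) to $S$. $\Box$

## 3 Monotone distances and entropy-like kernels

We first verify that $H$ is monotone. For matrices this is due to Müller-Hermes and Reeb [15]. The proof below adapts Frenkel's integral formula [8], and also covers the exceptional algebra.

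**Proposition 3.1.** *Let $\mathcal K$ be the cone of squares of a Euclidean Jordan algebra, and let $A$ be a trace-preserving linear map with $A(\operatorname{int}\mathcal K)\subset\operatorname{int}\mathcal K$. Then $H(Ax,Ay)\le H(x,y)$ for all $x,y\in\operatorname{int}\mathcal K$.*

**Proof.** The function $H$ is the Bregman distance of $\Phi_0(y)=\operatorname{tr}(y\circ\ln y)$; see [5]. Let $r$ be the rank. Integration in each eigenvalue gives, for $R>0$,

$$\Phi_0(y)=\Phi_0(y+Re)-rR-\int_0^R\ln\det(y+se)\,ds .$$

Fix $h\in\mathbb V$, put $y_s=y+se$, and let $\mu_j(s)$ be the eigenvalues of $\mathcal Q(y_s^{-1/2})h$. Then $\det(y_s+th)=\det(y_s)\prod_j(1+t\mu_j(s))$. Since $\nabla^2\Phi_0(y+Re)=O(1/R)$, we obtain

$$\langle\nabla^2\Phi_0(y)h,h\rangle=\int_0^\infty\sum_j\mu_j(s)^2\,ds .$$

Let $\nu(x)$ be the number of negative eigenvalues of $x$. If $x$ is invertible, then $\mathcal Q(z)x$ stays invertible as $z$ moves in $\operatorname{int}\mathcal K$, so $\nu(\mathcal Q(z)x)=\nu(x)$. Hence $\nu(y_s+th)=\#\{j:1+t\mu_j(s)<0\}$ for all but finitely many $t$, and

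$$\sum_j\mu_j(s)^2=2\int_{\mathbb R}\nu(y_s+th)\,|t|^{-3}dt .$$

Let $x_-\in\mathcal K$ denote the negative part of $x$, so that $\int_0^\infty\nu(x+se)\,ds=\operatorname{tr}x_-$. Tonelli's theorem yields

$$\langle\nabla^2\Phi_0(y)h,h\rangle=2\int_{\mathbb R}\operatorname{tr}(y+th)_-\,|t|^{-3}dt .$$

Finally, $\operatorname{tr}x_-=\min\{\operatorname{tr}z:z\in\mathcal K,\ x+z\in\mathcal K\}$, so $\operatorname{tr}(Ax)_-\le\operatorname{tr}x_-$. Thus $\Phi_0-\Phi_0\circ A$ is convex. $\Box$

We return to a general cone.

**Definition 3.1.** A function $\Phi:\operatorname{int}\mathcal K\to\mathbb R$ is an *entropy-like kernel* if

**(E1)** $\Phi-\eta\circ b$ is convex for every test $b$;

**(E2)** $\tau\mapsto u(v)\eta(\tau)-\Phi(z+\tau v)$ is convex on $(0,\infty)$ whenever $v,z\in\mathcal K$ and $z+v\in\operatorname{int}\mathcal K$.

Such a function is convex, by (E1) with $b=0$. By (E2), it has two-sided derivatives in all directions of $\mathcal K$, so it is differentiable [17, Theorem 25.2]. By (E1), its Hessian is positive definite wherever it exists. In terms of the scalar Kullback–Leibler distance $d(s,t)=s\ln(s/t)+t-s$, the two conditions read

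$$D_\Phi(x,y)\ge d(b(x),b(y)),\qquad D_\Phi(z+sv,z+tv)\le u(v)\,d(s,t).$$

**Proposition 3.2.** *Under (A1) and (A2), there is $c>0$ such that*

$$\Phi(x)=c^{-1}u(x)F\big(x/u(x)\big)+\eta(u(x))$$

*is an entropy-like kernel.*

**Proof.** Take $y\in\operatorname{ri}\Omega$ and a minimal splitting $(m(y)\omega,b_0)$ of $y$. Put

$$\omega_0=\frac{y-m(y)\omega}{1-m(y)},\qquad \iota_0(t)=(1-t)\omega_0+t\omega,\qquad\theta=F\circ\iota_0 .$$

Then $\iota_0$ maps $(0,1)$ into $\operatorname{ri}\Omega$, and $b_0(\iota_0(t))=t$. Let $b$ be a test that is not constant on $\Omega$, and let $\iota:(0,1)\to\operatorname{ri}\Omega$ be affine. Applying (A1) to $\iota_0\circ b$ and to $\iota\circ b_0$, we find that

$$F-\theta\circ b\quad\text{and}\quad\theta-F\circ\iota\quad\text{are convex.}\tag{4}$$

In particular, $\theta$ is not affine.

Let $w=\theta''$ in the sense of distributions. By (4), $\theta(t)-\theta(\beta t)$ is convex for $0<\beta<1$, so $t^2w(t)\ge(\beta t)^2w(\beta t)$. Differentiation at $\beta=1$ shows that $t^2w(t)$ is a nondecreasing function. In the same way, $(1-t)^2w(t)$ is nonincreasing. Hence $w$ can jump neither down nor up, and $\theta$ is $C^2$.

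Now let $x=\sum_i x_iz_i$, with $x_i>0$ and $\sum_ix_i=1$. For $i=1,2$, put $d_i=(z_i-x)/(1-x_i)$, so that $q_i(d_i)=1$. For $0<\varepsilon<1$, choose $y_\varepsilon\in\operatorname{ri}\Omega$ such that $x^\varepsilon=(1-\varepsilon)x+\varepsilon y_\varepsilon$ is an Alexandrov point of $F$, with Hessian $G_\varepsilon$. Apply (4) with $b=q_i$ and $\iota(t)=x^\varepsilon+(1-\varepsilon)(t-x_i)d_i$. For $h\in\ker u$, this gives

$$\langle G_\varepsilon h,h\rangle\ge w(q_i(x^\varepsilon))\,q_i(h)^2,\qquad(1-\varepsilon)^2\langle G_\varepsilon d_i,d_i\rangle\le w(x_i).$$

On the plane spanned by $d_1,d_2$, the forms $G_\varepsilon$ therefore have a limit point $G$ as $\varepsilon\to0$. The form $G-w(x_i)\,q_i\otimes q_i$ is positive semidefinite and vanishes at $d_i$, so $Gd_i=w(x_i)q_i$ on this plane. Since $q_1(d_2)=-x_1/(1-x_2)$ and $q_2(d_1)=-x_2/(1-x_1)$, the symmetry of $G$ gives

$$x_1(1-x_1)w(x_1)=x_2(1-x_2)w(x_2)\qquad(x_1,x_2>0,\ x_1+x_2<1).$$

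Thus $\theta(t)=c\,[\eta(t)+\eta(1-t)]$ up to an affine function, for some $c>0$.

The perspective of a convex function is convex. Taking perspectives in (4), we see that $\Phi-\eta\circ b-\eta\circ(u-b)$ is convex. So is

$$(\alpha,\beta)\mapsto\eta(\alpha)+\eta(\beta)-\Phi(\alpha v+\beta z)\qquad(\alpha,\beta>0)$$

for $v,z\in\Omega$ with $v+z\in\operatorname{int}\mathcal K$. These facts imply (E1) and (E2), except when $b$ is constant on $\Omega$ or one of $v,z$ is zero. Those cases are immediate from the formula for $\Phi$. $\Box$

**Proposition 3.3.** *Let $\Phi$ be an entropy-like kernel, and let $y\in\operatorname{int}\mathcal K$.*

**(a)** *Every splitting $(v,p)$ of $y$ satisfies*

$$\nabla\Phi(y+\zeta v)=\nabla\Phi(y)+\ln(1+\zeta)\,p\qquad\forall\,\zeta>-1.\tag{5}$$

**(b)** *There is a symmetric positive definite $G$ such that $Gv=p$ for every splitting $(v,p)$ of $y$. In particular, $Gy=u$. If $\nabla\Phi$ is differentiable at $y$, one may take $G=\nabla^2\Phi(y)$.*

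**(c)** *If $(v,p)$ is a splitting of $y$ and $b$ is a test with $b(y-v)=0$, then $b\le p$.*

**Proof.** (a) Put $x_\tau=(y-v)+\tau v$ for $\tau>0$, so that $p(x_\tau)=\tau u(v)$. The function $\Phi-\eta\circ p$ is convex by (E1), and concave along this ray by (E2). A differentiable convex function that is affine along an open ray has constant gradient there. This is (5).

(b) Choose Alexandrov points $y_k\to y$ in $y+\mathcal K$, with Hessians $G_k$. For every nonzero test $b$, and every $v$ with $v,y-v\in\mathcal K$, conditions (E1) and (E2) give

$$\langle G_kh,h\rangle\ge b(h)^2/b(y_k),\qquad\langle G_kv,v\rangle\le u(v).$$

These vectors $v$ span $\mathbb V$, and the tests span $\mathbb V^*$. So $\{G_k\}$ has a positive definite limit point $G$. For a splitting $(v,p)$, the form $G-p\otimes p/p(y)$ is positive semidefinite and vanishes at $v$. Hence $Gv=p$. The last assertion follows by differentiating (5).

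(c) We may assume $b\ne0$. For $x\in\operatorname{int}\mathcal K$, the monotonicity of the gradient of $\Phi-\eta\circ b$ gives

$$\langle\nabla\Phi(x)-\nabla\Phi(x_\tau),x-x_\tau\rangle\ge\big(\ln b(x)-\ln(\tau b(y))\big)\big(b(x)-\tau b(y)\big).$$

Insert (5), divide by $-\ln\tau$, and let $\tau\to0$. The result is $p(x)\ge b(x)$. $\Box$

## 4 The function $m$ along a field of splittings

In this section, $\Phi$ is an entropy-like kernel and (A3) holds. The word *smooth* means $C^\infty$ in case (i), and $C^\infty$ and semialgebraic in case (ii). A *field of splittings* on an open ball $U\subset\operatorname{int}\mathcal K$ is a smooth map that assigns to each $y\in U$ a splitting $(v_y,p_y)$ of $y$.

Call a ball *regular* if it carries a field of minimal splittings $(a_y,b_y)$. On such a ball, $m(y)=u(a_y)$ is smooth and $b_y=\nabla m(y)$. Let $\mathcal R$ be the union of the regular balls. We begin with two technical lemmas.

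**Lemma 4.1.** *The open set $\mathcal R$ is dense in $\operatorname{int}\mathcal K$.*

**Proof.** In case (ii), choose minimal splittings semialgebraically and use generic smoothness.

In case (i), let $y$ be an Alexandrov point of $-m$ near which $\Phi$ is $C^\infty$. Such points are dense. For each $z$ near $y$, choose any minimal splitting $(a_z,b_z)$. Since $b_z$ is a supergradient of $m$, the map $z\mapsto b_z$ has a derivative $M$ at $y$. Hence $a_z=\nabla^2\Phi(z)^{-1}b_z$ has a derivative $N$ at $y$.

For small $\zeta$, write $G_\zeta=\nabla^2\Phi(y+\zeta a_y)$ and $\ell=\ln(1+\zeta)$. Differentiating (5) with respect to the base point gives $G_\zeta(I+\zeta N)=G_0+\ell M$. Therefore

$$(\zeta G_\zeta-\ell G_0)(I+\zeta N)=\zeta G_0+\ell\,(\zeta M-G_0-\zeta G_0N).$$

The determinant of the right-hand side is a polynomial in $(\zeta,\ell)$. It is not the zero polynomial, as we see by setting $\ell=0$. By Lemma 2.2(a), we can fix a small $\zeta$ for which $\zeta G_\zeta-\ell G_0$ is invertible.

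By the implicit function theorem, the equation

$$\nabla\Phi(z+\zeta a)-\nabla\Phi(z)-\ell\,\nabla^2\Phi(z)a=0$$

determines $a$ uniquely and smoothly as a function of $z$ near $(y,a_y)$. The vector $a_z$ solves this equation and tends to $a_y$ as $z\to y$. Thus $a_z$ and $b_z=\nabla^2\Phi(z)a_z$ are smooth near $y$. $\Box$

**Lemma 4.2.** *Let $y$ lie in a regular ball, and put $y(\sigma)=y+(\sigma-1)a_y$. There is an interval $J=(1-\varepsilon,1]$ with the following property. If $\nabla\Phi$ is $k$ times differentiable at $y$, where $k\ge1$, then*

$$D^k\nabla\Phi(y(\sigma))=P_k(\sigma)+\ln\sigma\;Q_k(\sigma),\qquad Q_k(\sigma)=D^k\nabla m(y(\sigma))\tag{6}$$

*for $\sigma\in J$, where $P_k$ and $Q_k$ are rational functions of $\sigma$.*

**Proof.** Put $\psi_\sigma(z)=z+(\sigma-1)a_z$. Choose $J$ so that $D\psi_\sigma(y)$ is invertible and $y(\sigma)$ stays in the ball. For $0<\sigma\le1$ and $b\in\mathcal B$,

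$$b(\psi_\sigma(z))=\sigma b(z)+(1-\sigma)b(z-a_z)\ge\sigma m(z),$$

with equality for $b=b_z$. Hence $\nabla m\circ\psi_\sigma=\nabla m$ near $y$. Together with (5), this gives, near $y(\sigma)$,

$$\nabla m=\nabla m\circ\psi_\sigma^{-1},\qquad\nabla\Phi=\nabla\Phi\circ\psi_\sigma^{-1}+\ln\sigma\;\nabla m .$$

The derivatives of $\psi_\sigma$ at $y$ are affine in $\sigma$. So the derivatives of its local inverse at $y(\sigma)$ are rational in $\sigma$, and the chain rule gives (6). $\Box$

The next result is the key to the paper.

**Proposition 4.1.** *Let $(v_y,p_y)$ be a field of splittings on a ball $U\subset\mathcal R$. Then $\nabla^2m(y)\,v_y=0$ for all $y\in U$.*

**Proof.** By continuity, it suffices to treat a dense set of points $y$. We use the notation of Lemma 4.2, and shrink $J$ so that $y(\sigma)\in U$.

In case (ii), let $y$ be an Alexandrov point of $\Phi$. Proposition 3.3(b) and (6) give

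$$\big(P_1(\sigma)+\ln\sigma\,Q_1(\sigma)\big)v_{y(\sigma)}=p_{y(\sigma)}\qquad(\sigma\in J).$$

If $Q_1(1)v_y\ne0$, this makes $\ln\sigma$ semialgebraic on an interval, contrary to Lemma 2.2(a).

In case (i), take $y$ such that $\Phi$ is $C^\infty$ near $y$. Shrink $J$ so that the same is true of every $y(\sigma)$. We proceed in three steps.

*Step 1: differentiation with respect to the logarithm.* Put $c_k=(-1)^{k-1}(k-1)!$. By (5) and (6), every splitting $(v,p)$ of $y(\sigma)$ solves the equations

$$\big(P_k(\sigma)+\ell\,Q_k(\sigma)\big)[v,\dots,v]-c_kp=0,\qquad k=1,2,\dots,$$

with $\ell=\ln\sigma$. Apply Lemma 2.2(b), with $\xi=(v,p)$, to each finite initial part of this system. Fix $\sigma$ outside the resulting countable set, and write $z=y(\sigma)$ and $(v,p)=(v_z,p_z)$. Then each finite initial part of the linear system

$$D^k\nabla m(z)[v,\dots,v]=c_k\dot p-k\,D^k\nabla\Phi(z)[v,\dots,v,\dot v],\qquad k=1,2,\dots,\tag{7}$$

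has a solution $(\dot v,\dot p)\in\mathbb V\times\mathbb V^*$. The solution sets are nested affine subspaces of a finite-dimensional space, so one pair solves the whole system. Define

$$G(\zeta)=\nabla^2\Phi(z+\zeta v),\qquad\beta(\zeta)=\nabla m(z)+\ln(1+\zeta)\,\dot p-\zeta\,G(\zeta)\dot v .$$

System (7) says that $\beta(\zeta)$ and $\nabla m(z+\zeta v)$ have the same Taylor series at $\zeta=0$.

*Step 2: continuation along the whole ray.* Let $N$ and $M$ be the derivatives at $z$ of $x\mapsto v_x$ and $x\mapsto p_x$. Consider $\zeta>-1$ outside the finite set where $I+\zeta N$ is singular. Then $x\mapsto x+\zeta v_x$ is a local diffeomorphism at $z$. So (5) shows that $\Phi$ is $C^\infty$ near $z_\zeta=z+\zeta v$, with

$$G(\zeta)=\big(G(0)+\ln(1+\zeta)M\big)(I+\zeta N)^{-1}.\tag{8}$$

This Hessian is positive definite. By Proposition 3.3,

$$G(\zeta)v=\frac{p}{1+\zeta},\qquad G(\zeta)z_\zeta=u.\tag{9}$$

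For $x$ near $z$, the minimal splitting $(a_x,\nabla m(x))$ gives

$$\langle\nabla m(x),\nabla^2\Phi(x)^{-1}\nabla m(x)\rangle=\langle\nabla m(x),a_x\rangle=\langle\nabla m(x),x\rangle .$$

By Step 1, the two sides of

$$\langle\beta(\zeta),G(\zeta)^{-1}\beta(\zeta)\rangle=\langle\beta(\zeta),z_\zeta\rangle\tag{10}$$

therefore have the same Taylor series at $0$. By (8), both sides are quotients of real-analytic functions on $(-1,\infty)$. Hence (10) holds for all $\zeta>-1$ outside the finite set.

*Step 3: growth at the ends of the ray.* By (9) and (10), the functional $\gamma=\beta(\zeta)-u/2$ satisfies $\langle\gamma,G(\zeta)^{-1}\gamma\rangle=u(z_\zeta)/4$. The Cauchy–Schwarz inequality gives

$$\Big(\langle\beta(\zeta),v\rangle-\frac{u(v)}2\Big)^2\le\frac{u(z_\zeta)\,u(v)}{4(1+\zeta)} .$$

Thus $\langle\beta(\zeta),v\rangle$ is bounded as $\zeta\to\infty$, and is $O((1+\zeta)^{-1/2})$ as $\zeta\to-1$. On the other hand, (9) and the definition of $\beta$ give

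$$\langle\beta(\zeta),v\rangle=\langle\nabla m(z),v\rangle+\dot p(v)\ln(1+\zeta)-\frac{\zeta}{1+\zeta}\,p(\dot v).$$

The first bound forces $\dot p(v)=0$, and the second forces $p(\dot v)=0$. So this function is constant, and $\langle\nabla^2m(z)v,v\rangle=0$. Since $m$ is concave, $\nabla^2m(z)v=0$. Letting $\sigma\to1$ outside the countable set completes the proof. $\Box$

## 5 A characterization of symmetric cones

Until the end of the proof of Theorem 5.1, we keep the assumptions of Section 4. We first construct the objects that will become Jordan frames.

**Definition 5.1.** A *frame* is a family $\omega_1,\dots,\omega_r\in\Omega$ such that $m(\omega_1+\dots+\omega_r)=1$ and there are tests $b_1,\dots,b_r$ with $b_i(\omega_j)=\delta_{ij}$.

**Lemma 5.1.** *The tests of a frame satisfy $\sum_ib_i=u$. All frames have the same cardinality $r$ and the same sum $e$.*

**Proof.** Let $e=\sum_i\omega_i$. Each $(\omega_i,b_i)$ is a splitting of $e$, so Proposition 3.3(b) gives $\sum_ib_i=Ge=u$.

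Let $e'$ be the sum of a frame with $r'$ elements. Since $b_i\in\mathcal B$, we have $b_i(e')\ge m(e')=1$, and so $r'=u(e')\ge r$. By symmetry, $r'=r$, and hence $b_i(e')=1$. By Lemma 2.1(b), each $(\omega_i,b_i)$ is also a splitting of $e'$. Proposition 3.3(b) at $e'$ now gives a positive definite $G'$ with $G'e=u=G'e'$. Thus $e=e'$. $\Box$

For $k\ge0$, a *$k$-system* on a ball $U\subset\operatorname{int}\mathcal K$ consists of smooth maps $y\mapsto\omega_i^y\in\Omega$ and $y\mapsto b_i^y\in\mathcal B$, $1\le i\le k$, such that for every $y\in U$:

- $b_i^y(\omega_j^y)=\delta_{ij}$;
- $(b_i^y(y)\,\omega_i^y,\ b_i^y)$ is a splitting of $y$;
- $b_i^y$ is a minimal element of $\mathcal B$.

**Lemma 5.2.** *If $U$ carries a $k$-system, then some $y\in U$ lies in the span of a frame that contains $\omega_1^y,\dots,\omega_k^y$.*

**Proof.** There are no $k$-systems with $k>n$, so we may use downward induction on $k$. For $\lambda\in(0,\infty)^k$, put

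$$\Psi_\lambda(y)=y+\sum_i\lambda_i\omega_i^y .$$

Each pair $\big((b_i^y(y)+\lambda_i)\omega_i^y,\ b_i^y\big)$ is a splitting of $\Psi_\lambda(y)$.

Let $W$ be the open set of pairs $(y,\lambda)$ for which $D\Psi_\lambda(y)$ is invertible and $\Psi_\lambda(y)\in\mathcal R$. The determinant of $D\Psi_\lambda(y)$ is a polynomial in $\lambda$ that equals $1$ at $\lambda=0$. By Lemma 4.1, $W$ is therefore dense in $U\times(0,\infty)^k$. For $(y,\lambda)\in W$, the map $\Psi_\lambda$ transports the given system to a $k$-system near $\Psi_\lambda(y)$. Proposition 4.1 yields

$$\nabla^2m(\Psi_\lambda(y))\,\omega_i^y=0\qquad\text{on }W,\quad 1\le i\le k.\tag{11}$$

Fix $(y,\lambda)\in W$, and omit the superscript $y$. Let $b=\nabla m(\Psi_\lambda(y))$, and take any $\omega\in\Omega$ with $b(\omega)=1$. By (11), we have $b=\nabla m(x)$ at every point $x=\Psi_{\lambda'}(y)$ with $\lambda'$ near $\lambda$. Thus $(b(x)\omega,b)$ and $(b_i(x)\omega_i,b_i)$ are splittings of each such $x$. The symmetry of $G$ in Proposition 3.3(b) gives

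$$b_i(x)\,b(\omega_i)=b(x)\,b_i(\omega).\tag{12}$$

Suppose that $b(\omega_i)\ne0$ for some $i$. Differentiating (12) with respect to $\lambda_i'$ gives $b_i(\omega)=1$. Then (12) says that $b$ vanishes at $x-b_i(x)\omega_i$. Proposition 3.3(c) gives $b\le b_i$, so $b=b_i$ by minimality. Consequently, at each point of $W$, exactly one of the following holds:

1. $b(\omega_i)=b_i(\omega)=0$ for all $i$;
2. $b=b_i$ for some $i$.

The continuous function $\sum_ib(\omega_i)$ equals $0$ in the first case and $1$ in the second. So the first condition is open.

Suppose that the first condition holds at some $(y,\lambda)$, as it always does when $k=0$. On a small ball around $\Psi_\lambda(y)$, adjoin the maps $x\mapsto a_x/m(x)$ and $x\mapsto\nabla m(x)$ to the transported system. By Lemma 2.1, the result is a $(k+1)$-system. By induction, some point $\Psi_\lambda(y')$, with $y'\in U$, lies in the span of a frame containing all $\omega_i^{y'}$. Then $y'$ lies in that span too.

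Otherwise, the second condition holds throughout $W$. By density,

$$m\Big(y+\sum_i\lambda_i\omega_i\Big)=\min_i\big(b_i(y)+\lambda_i\big)\qquad\forall\,y\in U,\ \lambda\in(0,\infty)^k .$$

Set every $\lambda_i$ equal to $t$, divide by $t$, and let $t\to\infty$. We get $m(\sum_i\omega_i)=1$, so the $\omega_i$ form a frame. With $G$ from Proposition 3.3(b) at $y$, Lemma 5.1 gives

$$G\sum_ib_i(y)\omega_i=\sum_ib_i=u=Gy.$$

Hence $y=\sum_ib_i(y)\omega_i$. $\Box$

We are now ready to recover the algebra. Assumption (A2) is not needed for the following result.

**Theorem 5.1.** *Let $\Phi$ be an entropy-like kernel on a proper cone $\mathcal K$. Suppose that $\Phi$ is $C^\infty$ on a dense open subset of $\operatorname{int}\mathcal K$, or that $\mathcal K$ is semialgebraic. Then $\mathbb V$ has the structure of a Euclidean Jordan algebra for which $\mathcal K$ is the cone of squares, $u=\operatorname{tr}$, and $D_\Phi=H$.*

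**Proof.** By Lemma 5.2 with $k=0$, the union of the spans of all frames contains a dense subset of $\mathcal K$. Let $G$ be given by Proposition 3.3(b) at $e$. Use $(x|y)=\langle Gx,y\rangle$ as the inner product, and identify $\mathbb V^*$ with $\mathbb V$ through it. Every frame is then orthonormal, with $b_i=(\omega_i|\cdot)$ and $u=(e|\cdot)$.

The frames form a compact set, so the union of their spans is closed and contains $\mathcal K$. It is also invariant under adding multiples of $e$. Hence every $x\in\mathbb V$ has a decomposition

$$x=\sum_{i=1}^r\lambda_i\omega_i\tag{13}$$

in some frame. Since $\lambda_i=b_i(x)$, we have $x\in\mathcal K$ exactly when all $\lambda_i\ge0$.

Subtract an affine function from $\Phi$ so that $\Phi(e)=0$ and $\nabla\Phi(e)=0$. Put $\varphi(t)=t\ln t-t+1$. Applying (5) to one coordinate at a time, and then integrating, we get for $x\in\operatorname{int}\mathcal K$

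$$\nabla\Phi(x)=\sum_i(\ln\lambda_i)\,\omega_i,\qquad\Phi(x)=\sum_i\varphi(\lambda_i).\tag{14}$$

By (14), the functions $x\mapsto6\varepsilon^{-3}\big(\varepsilon^2\|x\|^2/2-\Phi(e+\varepsilon x)\big)$ and their gradients converge uniformly on bounded sets as $\varepsilon\downarrow0$. Their limit is a $C^1$ function $C$ on $\mathbb V$ such that, for every decomposition (13),

$$C(x)=\sum_i\lambda_i^3,\qquad\nabla C(x)=3\sum_i\lambda_i^2\omega_i.\tag{15}$$

We claim that $C$ is a polynomial. Let $\omega$ belong to a frame. By (E1), the left-hand side of

$$\Phi(e+\varepsilon x)-\varphi\big(1+\varepsilon(\omega|x)\big)=\frac{\varepsilon^2}2\big(\|x\|^2-(\omega|x)^2\big)-\frac{\varepsilon^3}6\big(C(x)-(\omega|x)^3\big)+O(\varepsilon^4)$$

is convex in $x$. The quadratic term is constant on lines parallel to $\omega$. So $C(x)-(\omega|x)^3$ is concave on all these lines. Being odd, it is also convex on them, and hence affine on them.

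Choose a basis of $\mathbb V$ consisting of frame elements. In these coordinates, $C$ is a polynomial of degree at most three in each variable separately. By Lagrange interpolation it is a polynomial, and by homogeneity it is a cubic form.

Define a product by $(x\circ y|z)=\frac16D^3C[x,y,z]$. It is commutative, and each $\mathcal L(x)$ is symmetric. By (15), $x\circ x=\sum_i\lambda_i^2\omega_i$, so $\omega_i\circ\omega_j=\delta_{ij}\omega_i$ in every frame. It follows that $e$ is a unit, that $\mathcal K$ is the set of squares, and that

$$x^2\circ x^2=x\circ(x\circ x^2).$$

The passage from this identity to the Jordan identity is classical [14]. Differentiating it gives

$$4\mathcal L(x^2)\mathcal L(x)=\mathcal L(x^3)+\mathcal L(x)\mathcal L(x^2)+2\mathcal L(x)^3 .$$

Subtracting the adjoint equation shows that $\mathcal L(x)$ and $\mathcal L(x^2)$ commute. Thus $\mathbb V$ is a Euclidean Jordan algebra.

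By (13), $u$ is at least $1$ on every nonzero idempotent. So the elements of a frame are primitive, frames are Jordan frames, and $u=\operatorname{tr}$. Finally, (14) shows that $\Phi$ differs from $\operatorname{tr}(x\circ\ln x)$ by an affine function. $\Box$

Our main result follows.

**Theorem 5.2.** *Assume (A1), (A2) and (A3). Then $\mathcal K$ is the cone of squares of a Euclidean Jordan algebra of rank at least three, $u$ is its trace, and*

$$D_F=c\,H\quad\text{on }\operatorname{ri}\Omega\times\operatorname{ri}\Omega$$

*for some $c>0$. Conversely, for every Euclidean Jordan algebra of rank at least three, the trace-one base and the kernel $F(x)=\operatorname{tr}(x\circ\ln x)$ satisfy (A1)–(A3).*

**Proof.** The kernel $\Phi$ of Proposition 3.2 inherits (A3) and equals $F/c$ on $\operatorname{ri}\Omega$, so Theorem 5.1 applies. Since $q_i\in\mathcal B$, the rank is $u(e)=\sum_iq_i(e)\ge3$.

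Conversely, every $T\in\mathcal T$ extends to a linear map as in Proposition 3.1, which gives (A1). A Jordan frame gives (A2), and the kernel is $C^\infty$. $\Box$

Assumption (A2) cannot be omitted, even for a polynomial kernel on a semialgebraic body.

**Example 5.1.** Let $\Omega$ be a Euclidean body of constant width $1$, and let $F(x)=\|x\|^2$. The linear part of any $T\in\mathcal T$ maps the unit ball $\Omega-\Omega$ into itself. Hence $D_F(x,y)=\|x-y\|^2$ is monotone. In particular, this holds on the Reuleaux triangle, whereas the planar bases of symmetric cones are triangles and ellipses.

The Reuleaux triangle has rank two in the sense of [11]. So the statement in [11] and [12, Theorem 9], that a rank-two body with a strict monotone Bregman distance is a ball, needs a further hypothesis. Our proofs do not use that statement.

Case (ii) of (A3) places no condition on the kernel, so we may pass to limits of kernels. This gives an obstruction that is uniform over all of them.

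**Corollary 5.1.** *Let $\mathcal K$ be semialgebraic and not symmetric for any inner product, and let $\Omega$ satisfy (A2). There is $\delta>0$, depending only on $\Omega$, such that every non-affine differentiable convex kernel $F$ satisfies*

$$D_F(Tx,Ty)>(1+\delta)\,D_F(x,y)$$

*for some $T\in\mathcal T$ and $x,y\in\operatorname{ri}\Omega$.*

**Proof.** Otherwise there are non-affine convex kernels $F_j$ such that $(1+1/j)F_j-F_j\circ T$ is convex for all $T\in\mathcal T$. Fix a closed ball $B\subset\operatorname{ri}\Omega$, relative to the affine hull of $\Omega$, with centre $y_0$. Subtract affine functions so that $F_j\ge0=F_j(y_0)$, and put $M_j=\max_BF_j$.

Let $S\subset\operatorname{ri}\Omega$ be compact and convex, with $B\subset S$. Choose $\varepsilon\in(0,1)$ so that $x\mapsto z+\varepsilon(x-y_0)$ belongs to $\mathcal T$ for all $z\in S$. Then

$$F_j(z+\varepsilon h)+F_j(z-\varepsilon h)-2F_j(z)\le4M_j\qquad(z\in S,\ y_0\pm h\in B).$$

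Every segment from $y_0$ to a point of $S$ can be divided into $N$ equal steps of the form $\varepsilon h$, with $N$ depending only on $S$. Summing the second differences gives $F_j\le2N^2M_j$ on $S$.

Thus $M_j>0$, and a subsequence of $F_j/M_j$ converges locally uniformly [17, Theorem 10.9]. The limit $F$ is nonnegative, vanishes at $y_0$, and has maximum $1$ on $B$. So it is not affine, and it satisfies (A1). This contradicts Theorem 5.2. $\Box$

In the language of [3], whatever kernel is chosen on such a base, some fitting objective $x\mapsto D_F(Tx,z)$ fails to be $(1+\delta)$-smooth relative to it. The corollary applies to the truncation $\{x\in\mathcal K_0:u_0(x)\le1\}$ of every non-symmetric semialgebraic proper cone $\mathcal K_0$, where $u_0$ is positive on $\mathcal K_0\setminus\{0\}$. Indeed, this set is a base of the non-symmetric cone $\mathcal K_0\times\mathbb R_+$. The origin and the two ends of a chord $\iota_0$, built for $\mathcal K_0$ as in the proof of Proposition 3.2, are perfectly distinguishable.

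## 6 Conclusions and final remarks

Under (A2) and (A3), a monotone Bregman distance determines both the cone and the formula (1). The unit element, the spectral decomposition, self-duality and the Jordan product all follow from the single inequality (2). Under these assumptions, an extension of the method of [5] to another cone, or to a Bregman distance that is not a multiple of $H$ on the base, must give up monotonicity.

Two questions are not settled here. First, we do not know whether (A3) can be removed. A counterexample would need both a cone that is not semialgebraic and a kernel that is nowhere $C^\infty$ on some open set. Second, we have not classified the bodies that fail (A2). Theorem 5.1 covers those that carry an entropy-like kernel satisfying (A3), while Example 5.1 shows that other kernels allow other bodies. It would be interesting to know whether affine images of bodies of constant width are the only further examples.
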